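\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newcommand{\X}{\mathcal{X}}
\begin{document}

\title{The Exact Excess Delay in Sequential Change Detection between Unknown Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gulaguli, Singh and Bansal showed in 2025 that, given a training sequence, a change between two unknown Markov sources can be detected within a factor $1+\vartheta$ of Lorden's bound. We determine the best possible $\vartheta$, constants included, as a function of the mean time $\gamma$ to false alarm and the training length $n$. It is the sum of a coding term of order $\log\log\gamma/\log\gamma$ and an estimation term of order $\sqrt{\log\log n/n}$. A single CUSUM-type test achieves it without knowing the orders of the sources. For almost every pair of sources, no test that meets the false alarm constraint conditionally on its training data has a smaller almost sure bound.
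\end{abstract}

\section{Introduction}
Quality control, network monitoring and many other tasks require an alarm soon after the law of a data stream has changed, and few alarms before. When both laws are known the theory is classical. Page proposed the CUSUM test \cite{page}. For memoryless sources, Lorden \cite{lorden} showed that a mean time $\gamma$ to false alarm forces a worst-case delay of $(1+o(1))\log\gamma/D$, where $D$ is the divergence between the two laws, and that CUSUM attains it. Exact optimality is due to Moustakides \cite{moustakides}. Sources with memory were treated in \cite{bansal,lai}.

For an unknown post-change law, Jacob and Bansal \cite{jacob} replaced its likelihood by a universal code. For independent data from an exponential family with known pre-change law, the minimax additional delay is known to be a multiple of $\log\log\gamma$ \cite{lordenpollak,tnb}. A recent recursive test for unknown post-change laws is given in \cite{halme}.

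An unknown pre-change law was studied by Pollak and Siegmund \cite{pollaksiegmund} for a normal mean with a training sample, and by Mei \cite{mei} for parametric classes. Gandy and Kval{\o}y \cite{gandy} argued that the run length should be guaranteed conditionally on the training sample, and calibrated control charts accordingly. Malik and Bansal \cite{malik} combined an empirical pre-change estimate with a universal code. Gulaguli, Singh and Bansal \cite{gsb} carried this over to Markov sources, and theirs is the work closest to ours. For each fixed $\vartheta>0$ they obtain the delay $(1+\vartheta)\log\gamma/D$, almost surely over the training sequence. More recently, first-order optimal procedures have been found for bounded means \cite{ram}, for sequential testing with Markov data \cite{sethi}, and for late changes within a single unpartitioned class of laws \cite{saha}. These optimality results do not say how fast $\vartheta$ can tend to zero.

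In this paper we show that, with $n$ training symbols, the optimal value is
\[
\vartheta_n=\frac d2\,\frac{\log\log\gamma}{\log\gamma}+\frac{2\sigma}{D}\sqrt{\frac{2\log\log n}{n}}. \tag{1}
\]
Here $d$ is the number of parameters of the post-change source and $\sigma^2$ is an explicit $\chi^2$-type divergence. No relation between the growth of $n$ and that of $\gamma$ is assumed. One test achieves (1), up to an error $o(\sqrt{\log\log n/n})+O(1/\log\gamma)$, for all distinct stationary ergodic Markov sources $\mu_1\ll\mu_0$ of unknown finite orders (Theorem 3). It meets a stronger false alarm requirement than that of \cite{gsb}. Under this requirement, and for almost every pair of sources, every test has relative excess delay at least $(1-o(1))\vartheta_n$ for infinitely many $n$ (Theorem 4). We also find the sharp constant when the guarantees need only hold with a fixed confidence (Theorem 5). The first term of (1) is familiar from the case of a known pre-change law. To our knowledge the second term, and the converse showing that the two terms add, are new even for memoryless sources.

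Section II fixes the model and recalls earlier tests. Section III constructs the new test and analyses it before and after the change. Section IV proves the matching bounds, and Section V concludes.

\section{Preliminaries}
The alphabet $\X$ is finite with $|\X|\ge2$, and $x_i^j$ stands for $x_i,\dots,x_j$. Logarithms are natural and $|\cdot|$ is the Euclidean norm. The letter $K$ denotes a finite positive constant that may change from line to line.

A \textit{kernel} of order $k\ge0$ is a family of distributions $P(\cdot|s)$ on $\X$, indexed by $s\in\X^k$. Let $\overline\Theta_k$ be the set of these kernels and $\Theta_k$ the subset with positive entries. Its dimension is
\[
d_k=|\X|^k(|\X|-1),
\]
and ``almost every'' kernel refers to Lebesgue measure on it. Differences of kernels lie in the space $\mathcal T_k$ of arrays with zero row sums. Each $P\in\Theta_k$ has a unique stationary law $\mu_P$.

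A \textit{Markov source} is a stationary ergodic process that is Markov of some finite order. Zero transition probabilities and periodicity are allowed. We write $\mu_1\ll\mu_0$ if every finite string that is impossible under $\mu_0$ is impossible under $\mu_1$.

For a given string, $N(sa)$ is the number of occurrences of the block $sa\in\X^{k+1}$, and $N(s)=\sum_aN(sa)$. The empirical kernel is $\hat P(a|s)=N(sa)/N(s)$, with a uniform row if $N(s)=0$. A subscript indicates the length of the string. We use two published results.

\textbf{Theorem 1 (Universal code \cite{kt,ryabko,cstutorial}):} There are a probability law $q$ on $\X^\infty$, positive on all finite strings, and constants $c_l$ such that for every Markov source $\mu$ of order at most $l$ and every $x_1^m$,
\[
\log\mu(x_1^m)-\log q(x_1^m)\le\frac{d_l}2\log m+c_l. \tag{2}
\]
One may take $q=\sum_{l\ge0}2^{-l-1}q_l$, where $q_l$ is the Krichevsky--Trofimov law of order $l$.

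\textbf{Theorem 2 (Csisz\'ar and Shields \cite{csbic}):} For a string of length $n$, let $\hat k_n$ minimize $-\sum_{s,a}N(sa)\log\hat P(a|s)+\frac{d_k}2\log n$ over $0\le k<n$. For every Markov source, almost surely $\hat k_n$ equals the order of the source for all large $n$.

We also need the standard martingale decomposition of additive functionals.

\textbf{Lemma 1:} Let $Z$ be a Markov source, let $f:\X^{j+1}\to[-1,1]$ have stationary mean $\bar f$, and let $S_m=\sum_{i=j+1}^mf(Z_{i-j}^i)-m\bar f$. For every integrable stopping time $\tau\ge1$ and every $x>0$,
\[
|ES_\tau|\le K,\qquad E|S_\tau|\le K\sqrt{E\tau},\qquad \Pr(|S_m|>mx)\le Ke^{-mx^2/K}. \tag{3}
\]
The constant depends only on $j$ and the source, and is uniform over compact subsets of $\Theta_k$. Uniformly on such subsets,
\[
\mu_P\big(|\hat P_m-P|>x\big)\le Ke^{-mx^2/K}. \tag{4}
\]

\textit{Proof:} Sufficiently long blocks of positive probability form a finite irreducible chain, say with transition matrix $A$. Solve the Poisson equation $u-Au=f-\bar f$. Telescoping shows that $S_m$ differs by a bounded amount from a zero-mean martingale with bounded increments. Optional stopping, orthogonality of the increments and Azuma's inequality give (3). The centred solution $u$ is linear in $f$ and continuous on $\Theta_k$, which gives the uniformity. Applying (3) to indicators of blocks gives (4). \hfill$\square$

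\textbf{Divergence and dispersion:} Let $\mu_0$ have order at most $k$ and kernel $P$, with arbitrary rows at impossible states. Let $G=\{sa:\mu_0(sa)>0\}$. For a Markov source $\mu_1\ll\mu_0$ with entropy rate $H(\mu_1)$, the divergence rate is
\[
D=D(\mu_1\|\mu_0)=-H(\mu_1)-\sum_{sa\in G}\mu_1(sa)\log P(a|s). \tag{5}
\]
It is positive when $\mu_1\ne\mu_0$. Define the Fisher form and the array $g$ by
\[
\langle h,h'\rangle_P=\sum_{sa\in G}\frac{\mu_0(s)\,h(s,a)\,h'(s,a)}{P(a|s)},\qquad
g(s,a)=\frac{\mu_1(sa)-\mu_1(s)P(a|s)}{\mu_0(s)}\quad(sa\in G).
\]
The associated seminorm $\|\cdot\|_P$ is a norm if $P\in\Theta_k$. The \textit{dispersion} is
\[
\sigma^2=\|g\|_P^2=\sum_{sa\in G}\frac{\big(\mu_1(sa)-\mu_1(s)P(a|s)\big)^2}{\mu_0(sa)}. \tag{6}
\]
For memoryless sources, $\sigma^2=\chi^2(\mu_1\|\mu_0)$. Each row of a kernel $P'\in\overline\Theta_k$ has mass at most one on $G$, so
\[
\sum_{sa\in G}\mu_1(sa)\Big(\frac{P'(a|s)}{P(a|s)}-1\Big)\le\langle g,P'-P\rangle_P\le\sigma\|P'-P\|_P. \tag{7}
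\]
If $P\in\Theta_k$, the first inequality is an equality, and (5) gives
\[
D(\mu_1\|\mu_{P+h})=D-\langle g,h\rangle_P+O(|h|^2),\qquad h\in\mathcal T_k,\ h\to0. \tag{8}
\]

\textbf{The detection problem:} The training sequence $Y_1^n$ is a prefix of an infinite sample $Y$ from $\mu_0$. Up to the change, the monitored symbols $X_1,X_2,\dots$ follow $\mu_0$ conditioned on $Y_1^n$. After the change they are an independent sample $Z$ from $\mu_1$, as in \cite{gsb}. A test $T_n\ge1$ is a stopping time for $X$ that may depend on $Y_1^n$. Its conditional run length without a change is $E_0(T_n|Y_1^n)$. Its delay, again for given $Y_1^n$, is
\[
W(T_n,\mu_1)=\sup_{j\ge0}\ \max_{x_1^j}\ E\big[(T_n(x_1^jZ_1Z_2\dots)-j)^+\big]. \tag{9}
\]
When $\mu_0$ has a positive kernel, this is Lorden's delay $\overline{E_1}(T_n|Y_1^n)$ used in \cite{gsb}. In general it is at least Lorden's delay, so our upper bounds apply to both.

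\subsection{Previous Work}
\textbf{Page's test \cite{page}:} Stop at the first $t$ with
\[
\max_{0\le j<t}\big(\log\mu_1(X_{j+1}^t)-\log\mu_0(X_{j+1}^t)\big)\ge\log\gamma .
\]

\textbf{Tests based on universal codes \cite{jacob,malik,gsb}:} In \cite{jacob}, $-\log\mu_1$ is replaced by a code length and a drift $\lambda>0$ per symbol is subtracted. In \cite{malik,gsb}, $\mu_0$ is also replaced by its empirical estimate $\hat\mu_0$, and the drift absorbs the estimation error. The resulting delay is asymptotic to $\log\gamma/(D(\mu_1\|\hat\mu_0)-\lambda)$. Theorem 6 of \cite{gsb} obtains the factor $1+\vartheta$ by taking $\lambda=D(\mu_1\|\hat\mu_0)-D/(1+\vartheta)$, which depends on the unknown sources. Its false alarm constraint is $E_0(T)\ge(1+\gamma)/2$, with the training sequence averaged out.

A single drift charges every post-change source the same amount. By (8), however, the effect of an estimation error depends on the source through $g$. We therefore remove the drift and maximize the pre-change likelihood over a confidence set. Guarding against a class of pre-change laws in this way is standard \cite{mei,saha}, and confidence sequences are used for change detection in \cite{shekhar}. Our task is to choose the set so that nothing is lost.

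\section{CUSUM Test With A Confidence Set}
Fix $\epsilon\in(0,1)$. For $n\ge16$ put
\[
r_n=\sqrt{2\log\log n/n}.
\]

\subsection{Estimating Pre-change Distribution}
We use the mixture method of Robbins and Siegmund \cite{robbins}. Fix an order $k$ and let $\kappa=|\X|^{k+1}$. Let $w$ be the law of a random array $\phi\in\mathbb R^\kappa$ drawn as follows. First choose $i\ge1$ with probability $w_i$ proportional to $1/(i\log^2(i+1))$. Then choose $\phi$ uniformly in $[-2^{-i},2^{-i}]^\kappa$. With the counts taken from $Y_1^n$, define
\[
\Phi_n(P')=\int\exp\Big\{\sum_{s,a}\big[N(sa)\log(1+\phi(sa))-N(s)P'(a|s)\phi(sa)\big]\Big\}\,w(d\phi), \tag{10}
\]
\[
C_n^{(k)}=\big\{P'\in\overline\Theta_k:\ \Phi_n(P')\le\epsilon^{-1}\log\log n\big\}. \tag{11}
\]
This set is compact and convex. It contains $\hat P_n$, because $\Phi_n(\hat P_n)\le1$.

\subsection{Test}
For $P'\in\overline\Theta_k$ let $P'[x_1^m]=\prod_{i=k+1}^mP'(x_i|x_{i-k}^{i-1})$, an empty product being 1. For a nonempty compact $C\subset\overline\Theta_k$ define, with $\log0=-\infty$,
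\[
M(C,\gamma)=\inf\Big\{t\ge1:\ \max_{0\le j<t}\Big(\log q(X_{j+1}^t)-\max_{P'\in C}\log P'[X_{j+1}^t]\Big)\ge\log\gamma\Big\}. \tag{12}
\]
The proposed test is (12) with $C=C_n^{(\hat k_n)}$, where $\hat k_n$ is computed from $Y_1^n$.

\subsection{Behaviour Under Pre-change Distribution}
In this subsection and the next, $\mu_0$ is a Markov source of order at most $k$ with kernel $P$.

\textbf{Lemma 2:} With probability at least $1-\epsilon$, $P\in C_n^{(k)}$ for all $n\ge16$. Almost surely, $P\in C_n^{(k)}$ for all large $n$ and
\[
\max_{P'\in C_n^{(k)}}\|P'-P\|_P\le(2+o(1))\,r_n. \tag{13}
\]

\textit{Proof:} Take $P'=P$ in (10). A transition from state $s$ multiplies the integrand by a factor with conditional mean $(1+u)e^{-u}\le1$, where $u=\sum_aP(a|s)\phi(sa)$. Thus $\Phi_n(P)$ is a nonnegative supermartingale starting at 1, and $\mu_0(\sup_n\Phi_n(P)>x)\le1/x$. Since $1\le\log\log n\to\infty$, both coverage claims follow.

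To prove (13), fix a sample on which $N(sa)/n\to\mu_0(sa)$ for all $sa$. Let $\psi$ be any array supported on $G$ with $\sum\mu_0(sa)\psi(sa)^2=1$. Its entries are bounded by $B=\max_G\mu_0(sa)^{-1/2}$. All $o(1)$ terms below are uniform in $\psi$ and $P'$.

Let $\Gamma_n$ be the cube with centre $r_n\psi$ and half-side $n^{-1/2}\le r_n$. For large $n$, choose $i\ge1$ with $(B+1)r_n\le2^{-i}<2(B+1)r_n$. Then $\Gamma_n\subset[-2^{-i},2^{-i}]^\kappa$. Hence $w$ dominates $p_n$ times the uniform law on $\Gamma_n$, where $p_n=w_i(2^i/\sqrt n)^\kappa$. As $i=O(\log n)$ and $2^{-i}\sqrt n=O(\sqrt{\log\log n})$,
\[
-\log p_n\le(1+o(1))\log\log n .
\]
The exponent in (10) equals
\[
\sum_{s,a}N(s)(\hat P_n-P')(a|s)\,\phi(sa)+\sum_{s,a}N(sa)\big[\log(1+\phi(sa))-\phi(sa)\big].
\]
The first sum is linear in $\phi$, so its average over $\Gamma_n$ is its value at the centre. On $\Gamma_n$ we have $\phi=r_n(\psi+o(1))$, so the second sum is $-(\frac12+o(1))nr_n^2=-(1+o(1))\log\log n$. Jensen's inequality now gives
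\[
\log\Phi_n(P')\ge r_n\sum_{sa\in G}N(s)(\hat P_n-P')(a|s)\,\psi(sa)-(2+o(1))\log\log n .
\]
For $P'\in C_n^{(k)}$ the left side is at most $\log(\epsilon^{-1}\log\log n)=o(\log\log n)$. Therefore
\[
\sum_{sa\in G}\frac{N(s)}n(\hat P_n-P')(a|s)\,\psi(sa)\le(1+o(1))r_n .
\]
Maximizing over $\psi$ and using $N(s)/n\to\mu_0(s)$ yields $\|\hat P_n-P'\|_P\le(1+o(1))r_n$. For large $n$ this also applies to $P'=P$, and (13) follows from the triangle inequality. \hfill$\square$

\textbf{Lemma 3:} If $C$ is determined by $Y_1^n$ and $P\in C$, then $E_0(M(C,\gamma)|Y_1^n)\ge\gamma$.

\textit{Proof:} Condition on $Y_1^n$ and write $M=M(C,\gamma)$. Consider the Shiryaev--Roberts sum
\[
R_t=\sum_{j=0}^{t-1}\frac{q(X_{j+1}^t)}{\mu_0(X_{j+1}^t\,|\,Y_1^nX_1^j)} .
\]
Since $q$ is a probability law, $R_t-t$ is a supermartingale starting at 0. Each denominator is at most $P[X_{j+1}^t]$, so $R_M\ge\gamma$ when $M<\infty$. Hence $\gamma\Pr(M\le m)\le E_0R_{M\wedge m}\le E_0M$ for all $m$. If $E_0M$ is finite, let $m\to\infty$. Otherwise there is nothing to prove. \hfill$\square$

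\subsection{Behaviour Under Post-change Distribution}
\textbf{Lemma 4:} Let $\mu_1\ne\mu_0$ be a Markov source of order at most $l$ with $\mu_1\ll\mu_0$. There are constants $\rho_0>0$ and $K$, depending only on $\mu_0,\mu_1,k,l$, with the following property. If $b=\log\gamma\ge2$ and $\|P'-P\|_P\le\rho\le\rho_0$ for all $P'\in C$, then
\[
D\,W(M(C,\gamma),\mu_1)\le b+\frac{d_l}2\log b+\frac{\sigma\rho}{D}\,b+K(1+\rho^2b). \tag{14}
\]

\textit{Proof:} Choose $\rho_0\le1$ with $\sigma\rho_0\le D/2$. Let $N_m(sa)$ be the counts in $Z_1^m$, which vanish outside $G$, and put $V_m=\sum_{sa\in G}|N_m(sa)-m\mu_1(sa)|$. For $P'\in C$ we have $|P'/P-1|\le K\rho$ on $G$. By $\log x\le x-1$ and (7),
\[
\log\frac{P'[Z_1^m]}{P[Z_1^m]}\le\sum_{sa\in G}N_m(sa)\Big(\frac{P'(a|s)}{P(a|s)}-1\Big)\le m\sigma\rho+K\rho V_m .
\]
Together with (2), this shows that the term of (12) whose window starts at the change is, after $m$ symbols, at least
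\[
A_m=\log\frac{\mu_1(Z_1^m)}{P[Z_1^m]}-m\sigma\rho-K\rho V_m-\frac{d_l}2\log m-c_l .
\]
This does not involve the pre-change symbols. Hence $W\le E\tau$, where $\tau=\inf\{m\ge1:A_m\ge b\}$.

Let $\tau'=\tau\wedge m_0$ and $u=E\tau'$. With $A_0=0$ the increments of $A_m$ are bounded, so $A_{\tau'}\le b+K$. Up to a bounded error, the first term of $A_m$ is an additive functional with mean $D$. Lemma 1 and Jensen's inequality give
\[
(D-\sigma\rho)u\le b+\frac{d_l}2\log u+K\rho\sqrt u+K .
\]
This implies $u\le Kb$. Substituting this on the right and using $\rho\sqrt b\le1+\rho^2b$, we get
\[
(D-\sigma\rho)u\le b+\frac{d_l}2\log b+K(1+\rho^2b).
\]
Multiply by $D/(D-\sigma\rho)\le1+\sigma\rho/D+K\rho^2$ and use $\rho\log b\le\rho\sqrt b$. Letting $m_0\to\infty$ gives (14). \hfill$\square$

\section{Performance Bounds}
Let $\gamma_n\to\infty$ be any sequence of target run lengths and put $b_n=\log\gamma_n$. Write $M_n=M(C_n^{(\hat k_n)},\gamma_n)$ for the proposed test. In the spirit of \cite{gandy}, call a sequence of tests $(T_n)$ \textit{reliable} at $\mu_0$ if
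\[
E_0(T_n|Y_1^n)\ge\gamma_n\quad\text{for all large }n,\qquad\text{a.s. }[\mu_0]. \tag{15}
\]
Reliability implies $E_0(T_n)\ge(1-o(1))\gamma_n$, and hence the constraint of \cite{gsb} for large $n$.

The averaged constraint alone allows no useful lower bound on the conditional delay. To see this, consider the test that never stops if $Y_1^n$ is constant and otherwise stops at time 1. For every positive kernel its averaged run length is infinite, yet almost surely its delay is 1 for all large $n$.

\textbf{Theorem 3:} Let $\mu_0\ne\mu_1$ be Markov sources of orders $k$ and $l$ with $\mu_1\ll\mu_0$. Then $(M_n)$ is reliable at $\mu_0$, and a.s. $[\mu_0]$,
\[
D\,W(M_n,\mu_1)\le b_n+\frac{d_l}2\log b_n+\frac{2\sigma+o(1)}{D}\,r_nb_n+O(1). \tag{16}
\]
If instead $k$ is a known upper bound on the order of $\mu_0$ and is used in place of $\hat k_n$, the same conclusions hold with $\sigma$ computed for that $k$. In that case, with probability at least $1-\epsilon$, $E_0(M_n|Y_1^n)\ge\gamma_n$ for all $n\ge16$ simultaneously.

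\textit{Proof:} For fixed $k$, the run length statements follow from Lemmas 2 and 3. Inequality (16) follows from Lemma 4 with $\rho=(2+o(1))r_n$, as provided by (13). By Theorem 2, almost surely $\hat k_n$ equals the order of $\mu_0$ for all large $n$, so the almost sure statements carry over to $\hat k_n$. \hfill$\square$

In particular, the delay is at most $(1+o(1))\log\gamma_n/D$, however slowly the training length grows relative to $\gamma_n$.

We turn to the converse. The first step treats one stopping time and one pre-change kernel for which it has a long run length. We use the link between the Shiryaev--Roberts statistic and a uniformly weighted change point \cite{pollaktart}, followed by Rissanen's volume argument \cite{rissanen}.

\textbf{Lemma 5:} Let $P\in\Theta_k$, and let $\mathbb P$ be the law of the chain with kernel $P$ started from a given state. Let $T$ be a stopping time with $E_{\mathbb P}T\ge e^b$, where $b\ge3$. For every $Q\in\Theta_l$ with $\mu_Q\ne\mu_P$,
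\[
D(\mu_Q\|\mu_P)\,W(T,\mu_Q)\ge b-K. \tag{17}
\]
Moreover, there is a set $\mathcal E\subset\Theta_l$ of measure at most $2^{d_l}/\log b$ such that, if also $Q\notin\mathcal E$,
\[
D(\mu_Q\|\mu_P)\,W(T,\mu_Q)\ge b+\frac{d_l}2\log b-(2d_l+1)\log\log b-K. \tag{18}
\]
The constant $K$ depends only on $(P,Q)$ and is bounded on compact sets of pairs with $\mu_P\ne\mu_Q$.

\textit{Proof:} Truncating $T$ does not increase its delay, so we may assume that $\Gamma=E_{\mathbb P}T$ is finite and at least $e^b$. Abbreviate the divergence and the delay to $D$ and $W$, and assume $W<\infty$.

\textit{Step 1: likelihood ratios.} For $0\le j\le t$ let $\Lambda_{j,t}=\mu_Q(X_{j+1}^t)/\mathbb P(X_{j+1}^t|X_1^j)$, with $\Lambda_{t,t}=1$. Both kernels are positive and of finite order, so for $i\le j\le t$,
\[
K^{-1}\le\frac{\Lambda_{i,t}}{\Lambda_{i,j}\Lambda_{j,t}}\le K,\qquad\Lambda_{j,t}\le K^{t-j}. \tag{19}
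\]
We also have, for every state $s$,
\[
\sum_{m\ge0}\ \sum_{z\in\X^m}\sqrt{\mu_Q(z)\,\mu_P(z|s)}\le K. \tag{20}
\]
Indeed, viewed as kernels of order $k'=\max(k,l)$, $P$ and $Q$ differ at some state, and that state can be reached from any state in $k'$ steps. So from any common state the two laws of the next $k'+1$ symbols differ. Their Bhattacharyya coefficient is thus at most some $\theta<1$, uniformly on compact sets of pairs. Summing block by block bounds the inner sum in (20) by $\theta^{\lfloor(m-k')/(k'+1)\rfloor}$ for $m\ge k'$, and that sum never exceeds 1.

\textit{Step 2: a random change point.} Define a law $\mathbb Q$ for a pair $(J,X_1^T)$ by
\[
\mathbb Q(J=j,\ X_1^T=x_1^t)=\Gamma^{-1}\,\mathbb P(x_1^j)\,\mu_Q(x_{j+1}^t),
\]
where $x_1^t$ is a string at whose end $T$ stops and $0\le j<t$. Since $W<\infty$, summing over the continuations of a string $x_1^j$ with $T>j$ gives $\mathbb P(x_1^j)/\Gamma$. The total mass is therefore $\sum_j\mathbb P(T>j)/\Gamma=1$. Given $J$ and $X_1^J$, the remaining symbols are a sample from $\mu_Q$ observed until $T$. Hence $E_{\mathbb Q}(T-J)\le W$, and by Lemma 1,
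\[
E_{\mathbb Q}\log\Lambda_{J,T}\le DW+K. \tag{21}
\]

Put $R=\sum_{j<T}\Lambda_{j,T}$. The $\mathbb Q$-law of $X_1^T$ has density $R/\Gamma$ with respect to its $\mathbb P$-law. By (19),
\[
\Big(\frac R{\Lambda_{J,T}}\Big)^{1/2}\le K\sum_{j\le J}\Lambda_{j,J}^{1/2}+K\sum_{J<j<T}\Lambda_{J,j}^{-1/2}.
\]
The second sum has $\mathbb Q$-expectation at most $K$ by (20). For the first sum, (20) gives
\[
E_{\mathbb Q}\sum_{j\le J}\Lambda_{j,J}^{1/2}
=\frac1\Gamma E_{\mathbb P}\sum_{i<T}\sum_{j\le i}\Lambda_{j,i}^{1/2}
\le\frac1\Gamma\sum_{j\ge0}E_{\mathbb P}\Big[1_{\{T>j\}}\sum_{i\ge j}\Lambda_{j,i}^{1/2}\Big]\le K .
\]
By Jensen's inequality, $E_{\mathbb Q}\log(R/\Lambda_{J,T})\le K$. Combining this with (21),
\[
DW+K\ge E_{\mathbb Q}\log R=\log\Gamma+\mathcal D\ge b+\mathcal D, \tag{22}
\]
where $\mathcal D\ge0$ is the divergence of the $\mathbb Q$-law of $X_1^T$ from its $\mathbb P$-law. This proves (17).

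\textit{Step 3: the stopped sample reveals $Q$.} Let $m=\lceil b/\log b\rceil$. Let $\tilde Q$ be the empirical kernel of order $l$ of the last $m$ symbols of $X_1^T$, or the uniform kernel if $T<m$. Define
\[
B_Q=\big\{|\tilde Q-Q|\le(\log b)^2/\sqrt b\big\},\qquad
\mathcal E=\big\{Q:\ \mathbb P(B_Q)>(\log b)^{2d_l+1}b^{-d_l/2}\big\}.
\]
Fubini's theorem gives $\int\mathbb P(B_Q)\,dQ\le(2(\log b)^2/\sqrt b)^{d_l}$. Markov's inequality then gives the stated bound on the measure of $\mathcal E$.

Let $Q\notin\mathcal E$. We may assume $DW\le b+\frac{d_l}2\log b$, since otherwise (18) holds. If $B_Q$ fails, one of three events occurs.
\begin{itemize}
\item $T-J<m$. By (19), this has $\mathbb Q$-probability at most $mK^m/\Gamma$.
\item $T-J>b^2$. This has $\mathbb Q$-probability at most $W/b^2$.
\item Some window of length $m$ among the first $b^2$ post-change symbols has empirical kernel farther than $(\log b)^2/\sqrt b$ from $Q$. By (4), this has probability at most $Kb^2e^{-(\log b)^3/K}$.
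\end{itemize}
Each bound is at most $K/b$, so $\mathbb Q(B_Q)\ge1-K/b$. The data processing inequality gives
\[
\mathcal D\ge\mathbb Q(B_Q)\log\frac1{\mathbb P(B_Q)}-\log2\ge\frac{d_l}2\log b-(2d_l+1)\log\log b-K .
\]
Inserting this in (22) proves (18). \hfill$\square$

The second step shows that a reliable test must infinitely often have a long run length under kernels at distance about $2r_n$ from the true one, in every direction. We randomize the true kernel. Let $U\subset\Theta_k$ be a closed ball, draw $P$ uniformly from $U$, and then draw $Y$ from $\mu_P$. Write $\Pr$ for the joint law and $\Pi_n$ for the posterior law of the kernel given $Y_1^n$. Part (a) of the next lemma is the Bernstein--von Mises theorem for this model.

\textbf{Lemma 6:} The following hold almost surely.

(a) For $P'\sim\Pi_n$, the law of $\sqrt n(P'-\hat P_n)$ converges in total variation to the standard Gaussian law of the Euclidean space $(\mathcal T_k,\|\cdot\|_P)$.

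(b) For every $\delta>0$ and every $v\in\mathcal T_k$ with $\|v\|_P<1$, there is $c<1$ such that for all large $n$,
\[
\Pi_n\big\{P':|P'-\hat P_n-r_nv|\le\delta r_n\big\}\ge(\log n)^{-c}.
\]

\textit{Proof:} Almost surely $P$ is interior to $U$, $\hat P_n\to P$ and $N(s)/n\to\mu_P(s)>0$. The posterior density of $h=\sqrt n(P'-\hat P_n)$ is proportional to
\[
1_U(P')\,\mu_{P'}(Y_1^k)\,e^{-I_n(h)},\qquad I_n(h)=\sum_sN(s)\,D\big(\hat P_n(\cdot|s)\,\|\,P'(\cdot|s)\big).
\]
The factor $\mu_{P'}(Y_1^k)$ is continuous and positive on $U$. For large $n$, Pinsker's inequality gives $I_n(h)\ge|h|^2/K$. Taylor's formula gives $I_n(h)=(\frac12+o(1))\|h\|_P^2$, uniformly for $|h|\le\log n$. By dominated convergence the unnormalized density converges in $L^1$ to $\mu_P(Y_1^k)e^{-\|h\|_P^2/2}$. This proves (a) and shows that the normalizing constants are bounded.

For (b), integrate over $|h-\sqrt n\,r_nv|\le1$. For large $n$ the corresponding kernels lie in $U$ and in the set under consideration, and $I_n(h)\le(\|v\|_P^2+o(1))\log\log n$ there. Any $c\in(\|v\|_P^2,1)$ will do. \hfill$\square$

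That sequential confidence sets need an iterated logarithm goes back to Farrell \cite{farrell}; see also \cite{duchi}. We need a directional version with the exact constant, valid for sets of arbitrary shape.

\textbf{Lemma 7:} Let $C_n\subset\Theta_k$ be Borel sets determined by $Y_1^n$. Suppose that for almost every $P$, a.s. $[\mu_P]$, $P\in C_n$ for all large $n$. Then for almost every $P$, a.s. $[\mu_P]$,
\[
\liminf_{n\to\infty}\ r_n^{-1}\operatorname{dist}(P+2r_nv,\ C_n)=0\qquad\text{for all }v\in\mathcal T_k\text{ with }\|v\|_P\le1. \tag{23}
\]

\textit{Proof:} Work under $\Pr$, and fix $v\in\mathcal T_k$ and $\delta>0$. For $j\ge3$ put $n_j=j^j$, $\rho_j=r_{n_j}$ and $\bar P_j=\hat P_{n_j}$, and let $\mathcal F_j$ be generated by $Y_1^{n_j}$. Let $e_j=\Pr(|\bar P_{j+1}-P|>\delta\rho_j\,|\,\mathcal F_j)$. Since $n_{j+1}\rho_j^2\ge j$, (4) shows that $\sum_jEe_j<\infty$. Hence, almost surely,
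\[
\sum_je_j<\infty\qquad\text{and}\qquad|\bar P_{j+1}-P|\le\delta\rho_j\ \text{ for all large }j. \tag{24}
\]
Define the events
\[
A_j^\pm=\big\{|\bar P_{j+1}-(\bar P_j\pm\rho_jv)|\le2\delta\rho_j\big\}\in\mathcal F_{j+1},
\]
\[
H_j=\big\{\text{some }P'\in C_{n_j}\text{ satisfies }|P'-(\bar P_j+\rho_jv)|\le3\delta\rho_j\big\}\in\mathcal F_j .
\]
As $\log n_j=j\log j$, Lemma 6(b) shows that almost surely on $\{\|v\|_P<1\}$,
\[
\Pr(A_j^\pm|\mathcal F_j)\ge1/j-e_j\qquad\text{for all large }j. \tag{25}
\]

We now apply L\'evy's conditional Borel--Cantelli lemma twice. It states that, up to a null set, events $E_j\in\mathcal F_{j+1}$ occur infinitely often exactly when $\sum_j\Pr(E_j|\mathcal F_j)=\infty$.

By (24), for large $j$ the event $H_j^c\cap A_j^+$ forces $P\notin C_{n_j}$. By hypothesis it therefore occurs only finitely often, so $\sum_j1_{H_j^c}\Pr(A_j^+|\mathcal F_j)<\infty$. On $\{\|v\|_P<1\}$, (24) and (25) then give $\sum_j1_{H_j^c}/j<\infty$, and hence $\sum_j1_{H_j}/j=\infty$. Using (25) with the other sign, $\sum_j1_{H_j}\Pr(A_j^-|\mathcal F_j)=\infty$. Thus $H_j\cap A_j^-$ occurs infinitely often.

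When it occurs and $j$ is large, $P$ is within $3\delta\rho_j$ of $\bar P_j-\rho_jv$, while some $P'\in C_{n_j}$ is within $3\delta\rho_j$ of $\bar P_j+\rho_jv$. So $|P'-P-2\rho_jv|\le6\delta\rho_j$.

Let $\delta$ range over the positive rationals, $v$ over a countable dense set, and $U$ over countably many balls covering $\Theta_k$. The lower limit in (23) is a Lipschitz function of $v$, so the conclusion extends to the closed unit ball. \hfill$\square$

We can now prove the main result.

\textbf{Theorem 4:} Fix $k,l\ge0$. For $\mu_0=\mu_P$ and $\mu_1=\mu_Q$, with $D$ and $\sigma$ as in (5) and (6), put
\[
\vartheta_n=\frac{d_l}2\,\frac{\log b_n}{b_n}+\frac{2\sigma}D\,r_n .
\]
Let $(T_n)$ be any sequence of tests that is reliable at $\mu_P$ for almost every $P\in\Theta_k$. Then for almost every $(P,Q)\in\Theta_k\times\Theta_l$,
\[
\limsup_{n\to\infty}\ \frac1{\vartheta_n}\left(\frac{W(T_n,\mu_Q)}{\log\gamma_n/D}-1\right)\ge1\qquad\text{a.s. }[\mu_P]. \tag{26}
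\]
The sequence $(M_n)$, which does not depend on $k$ or $l$, attains (26) with equality for almost every $(P,Q)$.

\textit{Proof:} For each $Q$ there is exactly one $P\in\Theta_k$ with $\sigma=0$. So $\sigma>0$, and hence $D>0$, for almost every pair. For $n\ge k$ let
\[
C_n=\{P'\in\Theta_k:\ E_{\mu_{P'}}(T_n|Y_1^n)\ge\gamma_n\}.
\]
This is a Borel set, since the expectation is a series of nonnegative polynomials in $P'$. Reliability is the hypothesis of Lemma 7 for these sets. Fix $(P,Y)$ satisfying (23), and fix $v$ in a countable dense subset of $\{\|v\|_P\le1\}$. Along a subsequence there are kernels $P_n\in C_n$ with
\[
P_n=P+2r_nv+o(r_n).
\]

The delay (9) is determined by the stopping rule and $\mu_Q$, and does not involve the pre-change kernel. We may therefore bound it by applying Lemma 5 to $T_n$ and $P_n$, starting from the last $k$ symbols of $Y_1^n$. The exceptional sets $\mathcal E_n$ have measure tending to zero. By Fatou's lemma, almost every $Q$ lies outside $\mathcal E_n$ for infinitely many $n$ in the subsequence.

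Take such a $Q$ with $\langle g,v\rangle_P>0$. By (8),
\[
\frac{D}{D(\mu_Q\|\mu_{P_n})}=1+\frac{2\langle g,v\rangle_P+o(1)}D\,r_n .
\]
Since $P_n\to P$, the constant in (18) stays bounded. So for infinitely many $n$,
\[
D\,W(T_n,\mu_Q)\ge b_n+\Big(\frac{d_l}2-o(1)\Big)\log b_n+\frac{2\langle g,v\rangle_P-o(1)}D\,r_nb_n .
\]
Because $\langle g,v\rangle_P\le\sigma$, the upper limit in (26) is at least $\langle g,v\rangle_P/\sigma$. For almost every $Q$ this holds for all $v$ in the countable set with $\langle g,v\rangle_P>0$, and the supremum of $\langle g,v\rangle_P$ over that set is $\sigma$.

We have proved (26) for almost every $P$, almost every $Y$ and then almost every $Q$. The left side of (26) is jointly measurable, so Fubini's theorem gives the stated order of quantifiers. Finally, for almost every pair the sources have orders exactly $k$ and $l$, and $\sigma>0$. For these pairs Theorem 3 gives the reverse inequality for $(M_n)$. \hfill$\square$

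\textit{Training length.} If $n/\log\log n$ grows faster than $(b_n/\log b_n)^2$, then $D\,W(M_n,\mu_1)\le b_n+(d_l/2+o(1))\log b_n$ almost surely. By (18), knowledge of the pre-change source would not improve this for almost every $Q$. If $n/\log\log n=O((b_n/\log b_n)^2)$, Theorem 4 shows that a reliable test can satisfy this bound only on a null set of pairs.

\textit{The null set is unavoidable.} This follows from Hodges' construction \cite{vaart}. Fix a pair $(P^*,Q^*)$ of distinct sources. Replace $C_n^{(k)}$ by $\{P^*\}$ whenever $|\hat P_n-P^*|\le n^{-1/4}$, and replace $q$ by $(q+\mu_{Q^*})/2$. By (4) the test remains reliable on $\Theta_k$. At the chosen pair, the proof of Lemma 4 gives $DW\le b_n+O(1)$.

The constant 2 in $\vartheta_n$ does not depend on the dimension $d_k$. The dimension does appear if the guarantees are only required with a fixed probability. Let $\chi^2$ be the $(1-\epsilon)$-quantile of the chi-square law with $d_k$ degrees of freedom, with $\chi>0$. For $x>0$, say that $(T_n)$ \textit{attains $x$ at $P\in\Theta_k$} if, for every finite $\mathcal Q\subset\Theta_k\setminus\{P\}$, the event
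\[
E_{\mu_P}(T_n|Y_1^n)\ge\gamma_n\qquad\text{and}\qquad W(T_n,\mu_Q)\le\Big(1+\frac{x\,\sigma}{D\sqrt n}\Big)\frac{b_n}D\quad\text{for all }Q\in\mathcal Q \tag{27}
\]
has $\mu_P$-probability at least $1-\epsilon-o(1)$. Here $D$ and $\sigma=\sigma(P,Q)>0$ are those of the pair $(P,Q)$.

\textbf{Theorem 5:} Fix $k$ and suppose that $n=o((b_n/\log b_n)^2)$. There is a sequence of tests that attains every $x>2\chi$ at every $P\in\Theta_k$. If $x<2\chi$, any sequence of tests attains $x$ only on a null subset of $\Theta_k$.

\textit{Proof:} For the first claim, use (12) with
\[
C=\Big\{P'\in\overline\Theta_k:\ \sum_{s,a}N(s)\frac{(P'(a|s)-\hat P_n(a|s))^2}{\hat P_n(a|s)}\le\chi^2\Big\},
\]
or with $C=\overline\Theta_k$ if some count is zero. Under $\mu_P$, $\sqrt n(\hat P_n-P)$ converges in law to the standard Gaussian of $(\mathcal T_k,\|\cdot\|_P)$ \cite{billingsley}. Thus $P\in C$ with probability tending to $1-\epsilon$. Almost surely, the $\|\cdot\|_P$-diameter of $C$ is $(2\chi+o(1))/\sqrt n$. Lemmas 3 and 4 now give (27), because $\log b_n+1+b_n/n=o(b_n/\sqrt n)$.

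For the second claim, fix a countable dense set $\mathcal Q_0\subset\Theta_k$. Let $A$ be the Borel set of those $P\notin\mathcal Q_0$ at which the requirement holds for all finite $\mathcal Q\subset\mathcal Q_0$. Suppose that $A$ has positive measure. Pick $P^\circ\in A$ all of whose neighbourhoods meet $A$ in positive measure. Pick $\eta\in(0,\frac12)$ and $\chi'<\chi$ with $x/(1-2\eta)<2\chi'$.

For the pair $(P^\circ,Q)$ we have $g(s,a)=(Q-P^\circ)(a|s)\,\mu_Q(s)/\mu_{P^\circ}(s)$. If $Q=P^\circ+th$ and $t\downarrow0$, then $g/\sigma\to h/\|h\|_{P^\circ}$. Hence there is a finite $\mathcal Q\subset\mathcal Q_0$ whose vectors $g/\sigma$ form an $\eta$-net of the unit sphere of $(\mathcal T_k,\|\cdot\|_{P^\circ})$. By (8), the mean value theorem and continuity, there is a closed ball $U$ centred at $P^\circ$ and disjoint from $\mathcal Q$ such that for all $P,P',P''\in U$,
\[
\max_{Q\in\mathcal Q}\frac{D(\mu_Q\|\mu_P)-D(\mu_Q\|\mu_{P'})}{\sigma(P,Q)}\ge(1-2\eta)\|P'-P\|_{P''}. \tag{28}
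\]

Given $Y_1^n$, let $S_n$ be the set of $P\in U$ for which (27) holds. Let $P,P'\in S_n$ and $Q\in\mathcal Q$. The lower bound (17) at $P'$ and the upper bound (27) at $P$ concern the same delay. Comparing them gives
\[
D(\mu_Q\|\mu_P)-D(\mu_Q\|\mu_{P'})\le x\,\sigma(P,Q)/\sqrt n+K/b_n .
\]
Since $\sqrt n=o(b_n)$, (28) shows that for large $n$ the set $S_n$ has diameter at most $2\chi'/\sqrt n$ in each norm $\|\cdot\|_{P''}$ with $P''\in U$.

By the isodiametric inequality, a set of diameter at most $2\chi'$ has no more volume than a ball of radius $\chi'$. The standard Gaussian density is radially decreasing, so the Gaussian measure of such a set is at most that of the centred ball of radius $\chi'$. Call the latter $\beta$, and note that $\beta<1-\epsilon$. With $P$ uniform on $U$, Lemma 6(a) gives $\limsup_n\Pi_n(S_n)\le\beta$ almost surely. As $P$ is almost surely a function of $Y$, the martingale $\Pi_n(A)$ converges to $1_A(P)$ in $L^1$. Therefore
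\[
\Pr(P\in A\cap S_n)=E\big[\Pi_n(A)\,\Pi_n(S_n)\big]+o(1)\le\beta\Pr(P\in A)+o(1).
\]
By the definition of $A$ and Fatou's lemma, the left side is at least $(1-\epsilon)\Pr(P\in A)-o(1)$. Since $\Pr(P\in A)>0$, this is a contradiction. \hfill$\square$

\section{Conclusion and Future Work}
We have replaced the fixed $\vartheta$ of \cite{gsb} by the vanishing sequence (1), using a test that needs neither the divergence nor the orders of the sources. For almost every pair of sources, (1) is the smallest almost sure bound that a reliable test can have. Its first term is the redundancy of coding the post-change source. In the second, the factor 2 arises because the estimate can err by $r_n$ in one direction while the test must still allow for an equal error in the opposite direction.

Our lower bounds concern positive kernels and Lorden's criterion, whose worst case over pre-change symbols prevents a test from profiting from further learning during monitoring. Criteria that average over those symbols are not covered. It would also be of interest to find the next term of the expansion, and to treat hidden Markov sources.

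\end{document}
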